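# Computational barriers in Bayesian spectral density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive priors for the spectral density of a Gaussian time series are often series expansions with a random number of terms $k$. The posterior is explored by reversible jump MCMC or, because multimodality is suspected, by annealing. We determine the cost of this approach in the long-memory FEXP model, for a typical true spectral density of smoothness $\beta>1$. The log-posterior of $k$ converges, after rescaling, to Brownian motion with parabolic drift. The best reversible sampler that moves $k$ locally has relaxation time $\exp\{n^{1/(6\beta+3)+o(1)}\}$, and we obtain the limit law of its logarithm. Annealing from the prior meets a higher barrier, which is present at all temperatures at once. Under any polynomial budget, birth-and-death samplers started at small orders miss the minimax rate by a power of $n$, even when they simulate exactly within each model. The posterior itself is tractable: we construct a polynomial-time sampler whose total variation distance from the exact posterior tends to zero.

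## 1. Introduction

Let $\mathbf x$ consist of $n$ consecutive values of a centred stationary Gaussian process with spectral density $f=e^h/2\pi$, so that
$$\mathbf x\sim N\big(0,\mathbf T(e^h)\big),\qquad \mathbf T(\varphi)_{st}=\int\varphi(\lambda)e^{i(s-t)\lambda}.$$
Integrals in $\lambda$ are over $[-\pi,\pi]$, against $d\lambda/2\pi$. The FEXP model of order $k$ is
$$h=du+\sum_{j=0}^k\xi_je_j,\qquad e_j(\lambda)=\cos j\lambda,\qquad u(\lambda)=-2\log|1-e^{i\lambda}|=\sum_{j\ge1}\frac2je_j(\lambda).\tag{1.1}$$
Here $d$ is the long-memory parameter. Rousseau et al. (2012) study posterior contraction in this model. Putting a prior on $k$ is a standard way to adapt to unknown smoothness (Arbel et al., 2013; Shen and Ghosal, 2015).

Such guarantees are useful only if the posterior can be computed. Chopin et al. (2013) replace the likelihood by a fast approximation, and show that an importance sampling correction has vanishing variance. They observe that the reversible jump sampler of Green (1995) mixes poorly, and argue heuristically that the posterior is typically multimodal. They therefore propose a Sequential Monte Carlo (SMC) sampler based on annealing. Their cost analysis concerns the evaluation of the likelihood, and leaves open how many Monte Carlo steps are needed as $n$ grows.

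Little is known about this question. Qin (2023) proves geometric ergodicity of trans-dimensional chains, and notes that sharp rates remain open for most practical algorithms. Yang et al. (2016) prove rapid mixing for a variable selection problem. Kim and Ročková (2023) show that local moves on trees are slow to reach a deep isolated signal. Bandeira et al. (2023) construct nonlinear regression problems in which MCMC fails from a cold start. Bottlenecks that defeat tempering are studied by Bhatnagar and Randall (2004) and Woodard et al. (2009). We know of no earlier result that gives the mixing rate for a random series prior, or shows that annealing fails for a typical true function rather than a specially constructed one.

The mechanism we identify is simple. Adding the $k$th coefficient gains a multiple of its square in log-likelihood, and costs a multiple of $\log n$. The squared coefficients of a typical function fluctuate, so the log-posterior of $k$ is a random walk, whose drift changes sign at the optimal order. A birth-and-death sampler is then a walk in a random potential, as in Sinai (1982). The barriers follow the cube-root scaling of Groeneboom (1989) and Kim and Pollard (1990). Most of the work lies in establishing this description for the exact long-memory likelihood, uniformly in the temperature.

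Section 2 describes the marginal posterior of $k$. Section 3 derives the consequences for MCMC and SMC. Section 4 gives a sampler that avoids the barriers. All proofs are in the Appendix.

Vectors and matrices are in bold face. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(d\lambda/2\pi)$. The letters $c,C$ denote positive constants and $L$ denotes a power of $\log n$; all three may change from line to line. We write "w.h.p." for "with probability tending to one".

## 2. Marginal posterior of the order

### 2.1. Settings

Let $\mathcal H_k$ be the span of $u,e_0,\dots,e_k$. Fix $\bar d<1/2$, and let $\Theta_k\subset\mathcal H_k$ be defined by $d\in[0,\bar d]$. Under the prior, independently,
$$p(k)\propto q^k\quad(0\le k\le K=\lfloor n^{1/3}\rfloor),\qquad d\sim\mathrm{Uniform}[0,\bar d],\qquad \xi_j\sim N(0,\tau_j^2).$$
Here $0<q<1$ and $\tau_j=\tau(j\vee1)^{-\alpha-1/2}$, with $\tau,\alpha>0$. We write $p_k$ for the prior on $\Theta_k$. The experiments of Chopin et al. (2013) use $q=4/5$, $\tau=10$ and $\alpha=1/2$. The cap $K$ is far above the orders that the posterior charges.

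The true log-spectral density is $h_o=d_ou+\sum_{j\ge0}\xi_{o,j}e_j$, where $0<d_o<\bar d$ and
$$\xi_{o,j}=\sigma_j\zeta_j,\qquad \sigma_j=(j\vee1)^{-\beta-1/2},\qquad \beta>\max(1,\alpha).$$
The $\zeta_j$ are independent $N(0,1)$ variables, drawn once. This is what we mean by a typical function of smoothness $\beta$. Probabilities refer to the joint law of $(\zeta_j)$ and $\mathbf x$. The condition $\alpha<\beta$ describes the usual regime in which adaptation is achieved through $k$.

We use the exact log-likelihood, the approximation of Chopin et al. (2013, Section 3.1), and Whittle's approximation:
$$\begin{aligned}
\ell_E(h)&=-\tfrac12\log\det\mathbf T(e^h)-\tfrac12\mathbf x^T\mathbf T(e^h)^{-1}\mathbf x,\\
\ell_A(h)&=-\tfrac12\log\det\mathbf T(e^h)-\tfrac12\mathbf x^T\mathbf T(e^{-h})\mathbf x,\\
\ell_W(h)&=-\tfrac n2\textstyle\int h-\tfrac12\mathbf x^T\mathbf T(e^{-h})\mathbf x.
\end{aligned}$$
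All our results hold both for $\ell=\ell_E$ and for $\ell=\ell_A$. For $\gamma\in[0,1]$, the annealed posterior is
$$\pi_\gamma(k,dh)=Z_\gamma^{-1}p(k)e^{\gamma\ell(h)}p_k(dh).$$
We write $\pi=\pi_1$, and denote the marginal of $k$ by $\pi_\gamma(k)$.

### 2.2. Marginalisation

Let $Z_\gamma(k)=\int e^{\gamma\ell}dp_k$, and put
$$a_k=\frac{\gamma n\tau_k^2}4,\qquad \varrho_k=\frac{a_k}{1+a_k},\qquad b_k=\frac{n\sigma_k^2}4 .$$

**Proposition 1.** *On an extension of the probability space there are independent variables $X_k\sim N(0,1+b_k)$, $1\le k\le K$, with the following property. For each $\varepsilon>0$, w.h.p., simultaneously for all $\gamma\in(0,1]$ and $n^\varepsilon\le k\le(\gamma n)^{1/3}$,*
$$\log\frac{Z_\gamma(k)}{Z_\gamma(k-1)}=\frac{\gamma\varrho_k}2X_k^2-\frac12\log(1+a_k)+O\big(Lk^{-1/2}(1+\gamma b_k)\big).\tag{2.1}$$

The same variables $X_k$ serve for all temperatures. This is why annealing does not remove the barriers.

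### 2.3. Multimodality

Take $\gamma=1$ and treat $k$ as a real variable. By (2.1), the increments of $\log\pi(k)$ have drift
$$\mu(k)=\log q-\tfrac12\log(1+a_k)+\tfrac12\varrho_k(1+b_k).$$
For large $n$ this function has a unique zero $k_n$ in $[1,\infty)$, and
$$k_n\sim\Big(\frac n{4\Lambda_n}\Big)^{1/(2\beta+1)},\qquad \Lambda_n=\frac{2(\beta-\alpha)}{2\beta+1}\log n .$$
Put $s_n=\Lambda_nk_n^{1/3}=n^{1/(6\beta+3)+o(1)}$. The depth of the deepest valley of a function $F$ is
$$H(F)=\sup_{t_1\le t_2\le t_3}\big\{F(t_1)\wedge F(t_3)-F(t_2)\big\}.$$
Let $H_n$ be this depth for $k\mapsto\log\pi(k)$ on $\{0,\dots,K\}$. It is zero when $\pi(k)$ is unimodal.

**Theorem 1.** *Let $B$ be a two-sided standard Brownian motion. In distribution, for uniform convergence on compact sets,*
$$V_n(t)=\frac1{s_n}\log\frac{\pi(\lfloor k_n+tk_n^{2/3}\rfloor)}{\pi(\lfloor k_n\rfloor)}\ \Longrightarrow\ V(t)=\frac{B(t)}{\sqrt2}-\frac{2\beta+1}4t^2 .$$
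*Moreover $H_n/s_n\Rightarrow H(V)$, and $0<H(V)<\infty$ almost surely.*

The posterior is therefore typically multimodal, as Chopin et al. (2013) suspected. Their explanation was a trade-off between $d$ and $k$. The modes found here have a different origin, since $d$ is close to $d_o$ in all of them (Lemma 3).

## 3. Monte Carlo sampling

Fix integers $J_n\ge1$ with $J_n=o(k_n^{2/3})$. We call a Markov kernel *local* if it changes $k$ by at most $J_n$. It may change $d$ and the $\xi_j$ arbitrarily.

### 3.1. Reversible jump MCMC

Let $t_n$ be the infimum of the relaxation time, that is, the inverse spectral gap, over all local $\pi$-reversible kernels.

**Theorem 2.** *We have $\log t_n=H_n+o_P(s_n)$. Consequently*
$$\frac{\log t_n}{\Lambda_nk_n^{1/3}}\ \Longrightarrow\ H(V).$$

No calibration of the within-model moves, and no choice of birth proposal, can therefore give polynomial mixing.

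### 3.2. Sequential Monte Carlo

Consider the SMC sampler of Del Moral et al. (2006), with $N$ particles drawn from the prior and a schedule $0=\gamma_0<\dots<\gamma_T=1$. Iteration $t$ weights the particles by $e^{(\gamma_t-\gamma_{t-1})\ell}$, resamples them multinomially, and applies $M$ local $\pi_{\gamma_t}$-invariant kernels. The product $\hat Z_t$ of the average weights up to iteration $t$ estimates $Z_{\gamma_t}$. In this subsection the schedule and the kernels may depend on the data, but not on the particles. The kernels need not be reversible.

**Theorem 3.** *Fix any $A>0$ and put $\delta_n=e^{-As_n}$. W.h.p. there is an interval $\mathcal B\subset[k_n/4,k_n/2]$ of $2J_n+1$ integers such that*
$$\sup_{0\le\gamma\le1}\pi_\gamma(k\in\mathcal B)\le\delta_n,\qquad \pi_0(k\ge\min\mathcal B)\le\delta_n,\qquad \pi_1(k\le\max\mathcal B)\le\delta_n.\tag{3.1}$$
*For such data, every SMC sampler of the above form satisfies*
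$$\mathbb P\big(\hat Z_t\ge\delta_n^{1/2}Z_{\gamma_t}\text{ for all }t\le T\ \big|\ \mathbf x\big)\le N(MT+2)\,\delta_n^{1/2}.$$

The prior lies on one side of $\mathcal B$ and the posterior on the other, and no temperature opens a passage between them. Since $A$ is arbitrary, this barrier is of larger order than the one in Theorem 2. Simulated tempering is also affected. With local moves and $T$ equally probable temperatures that include $0$ and $1$, the indicator of $\{k<\min\mathcal B\}$ shows that its relaxation time is at least $(4T\delta_n)^{-1}$.

### 3.3. Estimation under a polynomial budget

A sampler that has not mixed may still estimate $h_o$ well, because all orders comparable to $k_n$ give similar accuracy. We now show that birth-and-death samplers do not get that far.

> **Algorithm 1. One sweep at temperature $\gamma$, from order $k$.**
>
> 1. Draw $h$ exactly from $\pi_\gamma(\cdot\mid k)$.
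> 2. With probability $1/2$, propose to append $\xi_{k+1}\sim N(0,\tau_{k+1}^2)$. Otherwise propose to delete $\xi_k$.
> 3. Reject the proposal $(k',h')$ if $k'\notin\{0,\dots,K\}$. Otherwise accept it with probability $1\wedge q^{k'-k}e^{\gamma\{\ell(h')-\ell(h)\}}$.

This is the move of Chopin et al. (2013), with their random walk step replaced by a perfect one.

An *annealed population sampler* has $N$ particles and $T$ iterations. At iteration $t$ it chooses $\gamma_t\in[\gamma_{t-1},1]$, and an ancestor for each particle among the current ones. Both choices may follow any rule that depends on the past. It then applies $M\ge1+3\log N$ sweeps to each particle, independently. This allows any resampling scheme and adaptive schedules, in the regime $M\asymp\log N$ discussed by Chopin et al. (2013) and beyond. Plain MCMC is the case $N=M=1$, $\gamma_t\equiv1$.

**Theorem 4.** *Fix $A>0$ and $\varepsilon\in(0,1/2]$. Let $m\ge4$ be an integer such that $m\kappa_m(\beta-\alpha)\ge2A$, and let $\kappa$ satisfy*
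$$\kappa_m:=\frac1{2\beta+1+2/m}<\kappa<\frac1{2\beta+1}.$$
*Consider an annealed population sampler with $NMT\le n^A$ and $\gamma_1\ge n^{\varepsilon-1}$, whose initial particles have order at most $Ln^{\varepsilon/(2\beta+1)}$. Then w.h.p. no particle ever has order above $n^\kappa$, and every weighted average $\bar h$ of particles satisfies*
$$\|\bar h-h_o\|\ge cn^{-\beta\kappa}.$$
*In contrast, $\pi(\|h-h_o\|\le Ln^{-\beta/(2\beta+1)})\to1$ in probability.*

*The condition on the initial particles holds w.h.p. for exact draws from $\pi_\gamma$, for any $\gamma\le n^{\varepsilon-1}$, and in particular for draws from the prior.*

Thus the posterior contracts at the minimax rate, up to logarithms, while the output of the sampler loses a power of $n$. A final importance sampling correction cannot help, since it only changes the weights. The theorem does not analyse the dynamics for $\gamma<n^{\varepsilon-1}$. It allows this first stage to be skipped, or to be performed perfectly at no cost.

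## 4. Approximated posterior

### 4.1. Principle

The function $\ell_W$ is concave in $(d,\xi_0,\dots,\xi_K)$. Let $\hat h=\hat du+\sum_{j\le K}\hat\xi_je_j$ maximise it over $\Theta_K$, to within $1/n$. Let $\hat\pi$ be the posterior obtained from the same prior and the quadratic log-likelihood
$$\ell_G(h)=-\frac n4\|h-\hat h\|^2 .$$
This construction does not use $\beta$.

**Theorem 5.** *W.h.p., $\|\hat\pi-\pi\|_{TV}\le L(k_n/K)^{1/2}$, which tends to zero as a power of $n$.*

The distance is between the joint laws of $(k,d,\xi)$, so the mass is allocated correctly among the modes of Theorem 1.

### 4.2. Practical implementation

Finding $\hat h$ is a concave maximisation in $K+2$ variables. By Lemma 2 it may be restricted to the convex set $\|\sum\xi_je_j\|_\infty\le\log n$, where the ellipsoid method solves it in polynomial time.

Put $\hat\xi_j=0$ for $j>K$. Gaussian integration gives, for $d\in[0,\bar d]$ and with $\gamma=1$ in $a_j$,
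$$\hat\pi(k,d)\propto q^k\prod_{j=1}^k(1+a_j)^{-1/2}\exp\Big\{-\frac n8\sum_{j\ge1}\frac{\{\hat\xi_j-2(d-\hat d)/j\}^2}{1+a_j1_{j\le k}}\Big\}.$$
The exponent is quadratic in $d$, and its coefficients are cumulative sums in $k$. One draws $k$ from its marginal, then $d$ from a truncated normal law, and then the $\xi_j$ from independent normal laws. After a single Whittle fit, each independent draw costs $O(K)$ scalar operations, counting evaluations of the normal distribution function.

## 5. Conclusion

For a typical function of finite smoothness, the obstacle to computing the FEXP posterior is the local exploration of the order. Improving the likelihood approximation or the within-model moves does not remove it, and neither does annealing. Comparing all orders at once does.

These results are asymptotic. They do not cover ARFIMA spectra, whose coefficients $\xi_{o,j}$ decay geometrically, so they do not conflict with the simulations of Chopin et al. (2013). Theorem 4 assumes exact within-model draws and a start at small orders, and we have not determined the rate reached from a large initial order. The barriers come from (2.1), which holds without a remainder in the Gaussian sequence model. We therefore expect them for random series priors well beyond time series.

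## Appendix: Proofs

### A.1. Conventions

Write $g=h-h_o$ and $h^k=d_ou+\sum_{j\le k}\xi_{o,j}e_j$. For $v=\delta u+s$ with $s$ bounded, put $|v|_*=|\delta|\log n+\|s\|_\infty$. If $v\in\mathcal H_k$ and $1\le k\le K$, the frequencies above $k$ give $|\delta|\le C\sqrt k\|v\|$. Cauchy–Schwarz on the other frequencies then gives
$$|v|_*\le L\sqrt k\,\|v\|.\tag{A.1}$$

The Gaussian maximal inequality on dyadic blocks of frequencies shows that $s_o=h_o-d_ou$ is almost surely $C^1$, because $\beta>1$. It also gives the first bound below, w.h.p. for all $1\le k\le K$. The second follows from (A.1):
$$\|h_o-h^k\|_\infty\le Lk^{-\beta},\qquad |g|_*\le L\big(\sqrt k\|g\|+k^{1/2-\beta}\big)\quad(h\in\Theta_k).\tag{A.2}$$
For any deterministic $j=j_n\to\infty$, w.h.p.,
$$\mathrm{dist}(h_o,\mathcal H_j)\ge cj^{-\beta}.\tag{A.3}$$
To see this, project $(\xi_{o,i})_{j<i\le2j}$ on the hyperplane orthogonal to $(2/i)_{j<i\le 2j}$. The squared norm of the projection stochastically dominates $\sigma_{2j}^2\chi^2_{j-1}$.

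In A.2 and A.3 we condition on $h_o$. Constants there may depend on $\|s_o\|_{C^1}$, but exponents of $n$ and $\log n$ do not.

We subtract $\ell_E(h_o)$ from $\ell_E$, $\ell_A$ and $\ell_W$. By Cauchy–Schwarz, $\mathbf T(e^h)^{-1}\le\mathbf T(e^{-h})$. Hence
$$\ell_A\le\ell_E,\qquad \mathbb E\,e^{\ell_E(h)}=1.\tag{A.4}$$

We deal with the pole once and for all. On $\{|\lambda|\ge n^{-c_0}\}$ we have $|v|\le C|v|_*$. On the complement, whenever we use this bound, the integrand is at most $n^{C}|\lambda|^{-2d'}$ on the event $\mathbf x^T\mathbf x\le n^2$, with $d'<1/2$ and $C$ independent of $c_0$. We fix $c_0$ so large that these contributions are $O(n^{-20})$, and absorb them in the error terms.

### A.2. Toeplitz estimates

Let $D(\lambda)=\sum_{t=1}^ne^{it\lambda}$. Then $\mathrm{tr}\,\mathbf T(\varphi)\mathbf T(\psi)=\iint|D(\lambda-\lambda')|^2\varphi(\lambda)\psi(\lambda')$ and $\int|D|^2=n$. Suppose that $h=du+s$, with $0\le d\le d'<1/2$ and $\|s\|_\infty\le C$. We claim that
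$$\mathcal E(h):=\iint|D(\lambda-\lambda')|^2\big|e^{h(\lambda)-h(\lambda')}-1\big|\le C(1+\|s'\|_\infty)\log^2n.\tag{A.5}$$
We use $|D(t)|^2\le C\min(n^2,t^{-2})$, with distances measured on the circle.

Where $|\lambda-\lambda'|\le|\lambda'|/2$, the second factor is at most $C|\lambda-\lambda'|(\|s'\|_\infty+1/|\lambda'|)$. Also $\int_{|t|\le|\lambda'|}|t||D(t)|^2\le C\min(n^2\lambda'^2,\log n)$. Integrating in $\lambda'$ gives the stated bound.

Elsewhere $|\lambda-\lambda'|\ge r/3$, where $r=|\lambda|\vee|\lambda'|$. The integrand is then at most $C\min(n^2,r^{-2})(1+|\lambda'/\lambda|^{2d})$. Its integral is $O(\log n)$ in polar coordinates. This proves (A.5).

Put $R(h)=\log\det\mathbf T(e^h)-n\int h$. We use three classical facts (see Böttcher and Silbermann, 1999; Simon, 2005).

- $R\ge0$, by the Szegő–Kolmogorov formula.
- $R$ is convex, by Heine's representation of the determinant as an integral of $\exp\sum_ih(\lambda_i)$ against a positive measure.
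- For $s=\sum_{j\le K}\xi_je_j$, $R(s)$ increases with $n$ to the strong Szegő limit $\frac14\sum j\xi_j^2$.

The first gives
$$R(h)\le R(h)+R(-h)\le\mathrm{tr}\,\mathbf T(e^h)\mathbf T(e^{-h})-n\le\mathcal E(h).\tag{A.6}$$
Now write $h\in\Theta_K$ as $(1-\epsilon)\{du/(1-\epsilon)\}+\epsilon\{s/\epsilon\}$, with $\epsilon$ a small constant. The other two facts give
$$R(h)\le L+C\textstyle\sum_jj\xi_j^2\le CK(1+\|g\|^2).\tag{A.7}$$

For even $\varphi$, define the noise functional $\nu(\varphi)=\mathbf x^T\mathbf T(\varphi e^{-h_o})\mathbf x-n\int\varphi$.

**Lemma 1.** *(i) For bounded $\varphi$ and $t\ge1$, with probability at least $1-2e^{-t}$,*
$$|\nu(\varphi)|\le L\big(\sqrt{nt}\,\|\varphi\|+t\|\varphi\|_\infty\big).$$
*(ii) There are independent $N(0,1)$ variables $z_1,\dots,z_K$, independent of $h_o$, such that w.h.p. $\max_{j\le K}|\nu(e_j)/\sqrt n-z_j|\le LK^{-1/2}$.*

*Proof.* Let $\mathbf T_o=\mathbf T(e^{h_o})$, and write $\mathbf x=\mathbf T_o^{1/2}\mathbf y$ with $\mathbf y$ standard normal. Let $\mathcal F\mathbf v=\sum_t v_te^{it\lambda}$. Define operators from $\mathbb C^n$ to $L^2$ by
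$$W=e^{-h_o/2}\mathcal F\mathbf T_o^{1/2},\qquad W_0=e^{h_o/2}\mathcal F\mathbf T_o^{-1/2}.$$
Then $W_0^*W_0=W_0^*W=\mathbf I$. In Frobenius norm, (A.5) and (A.6) give $\|W-W_0\|_F^2=\mathrm{tr}\,W^*W-n\le L$. In particular $\|W\|_{op}\le L$.

We have $\nu(\varphi)=\mathbf y^T\mathbf B_\varphi\mathbf y-n\int\varphi$, where $\mathbf B_\varphi=W^*\varphi W$. By (A.5), $\mathrm{tr}\,\mathbf B_\varphi=n\int\varphi+O(L\|\varphi\|_\infty)$. Also
$$\|\mathbf B_\varphi\|_{op}\le L\|\varphi\|_\infty,\qquad \|\mathbf B_\varphi\|_F^2\le L\,\mathrm{tr}\,\mathbf B_{\varphi^2}\le L(n\|\varphi\|^2+\|\varphi\|_\infty^2).$$
Bernstein's inequality for Gaussian quadratic forms gives (i).

For (ii), let $F_j=\{\nu(e_j)-\mathbb E\nu(e_j)\}/\sqrt n$, noting that $|\mathbb E\nu(e_j)|\le L$. Gaussian integration by parts gives, for smooth $\phi$,
$$\mathbb E F_j\phi(\mathbf F)=\sum_l\mathbb E\,\Gamma_{jl}\partial_l\phi(\mathbf F),\qquad \Gamma_{jl}=\frac2n\mathbf y^T\mathbf B_{e_j}\mathbf B_{e_l}\mathbf y .$$
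The matrix $\mathbf B_{e_j}$ is within $L$, in Frobenius norm, of $W_0^*e_jW=\mathbf T_o^{-1/2}\mathbf T(e_j)\mathbf T_o^{1/2}$. Therefore
$$\mathrm{tr}\,\mathbf B_{e_j}\mathbf B_{e_l}=\mathrm{tr}\,\mathbf T(e_j)\mathbf T(e_l)+O(L\sqrt n)=\tfrac12(n-j)1_{j=l}+O(L\sqrt n).$$
Since $\mathrm{Var}\,\Gamma_{jl}\le L/n$, we obtain $\sum_{j,l}\mathbb E(\Gamma_{jl}-1_{j=l})^2\le LK^2/n\le L/K$. This sum bounds the squared Stein discrepancy of $\mathbf F$. That discrepancy bounds the quadratic Wasserstein distance from the law of $\mathbf F$ to $N(0,\mathbf I_K)$ (Ledoux et al., 2015, Proposition 3.1). Take an optimal coupling conditionally on $h_o$, and apply Markov's inequality. ∎

We define $X_k=\frac12\sqrt n\,\xi_{o,k}+z_k$.

### A.3. Expansion of the likelihood

Let $U=\{h\in\Theta_K:|g|_*\le1\}$.

**Lemma 2.** *W.h.p., $\|\hat h-h_o\|^2\le LK/n$, and each of $\ell=\ell_E,\ell_A,\ell_G$ has the following properties.*

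*(a) For $h\in U$ and $v\in\mathcal H_K$,*
$$\partial_v\ell(h)=\tfrac12\nu(v)-\tfrac n2\langle v,g\rangle+O\big(L(K+n\|g\|^2)|v|_*\big).$$

*(b) For $h\in U$, $\ell(h)\ge-L(K+n\|g\|^2)$.*

*(c) There is a power $L_1$ of $\log n$ such that, for $k\le K$ and $h\in\Theta_k$ with $\|g\|\le\sqrt n/L_1$,*
$$\ell(h)\le LK-\frac{n\|g\|^2}{L(1+\sqrt{k+1}\,\|g\|)}.$$
*Moreover $\int_{\|g\|>\sqrt n/L_1}(1+e^\ell)\,dp_k\le e^{-n/L}$ for all $k\le K$.*

*Proof. Step 1: Whittle's likelihood.* Direct calculation gives
$$\begin{aligned}
\ell_W(h)-\ell_W(h_o)&=-\tfrac n2\textstyle\int(e^{-g}-1+g)-\tfrac12\nu(e^{-g}-1),\\
\partial_v\ell_W(h)&=\tfrac12\nu(v)-\tfrac n2\langle v,g\rangle+\tfrac n2\textstyle\int v(e^{-g}-1+g)+\tfrac12\nu\big(v(e^{-g}-1)\big).
\end{aligned}$$
The pairs $(h,v)$ with $h\in U$ and $|v|_*\le1$ have an $n^{-C}$-net of size $e^{LK}$. The functions above are Lipschitz with constants polynomial in $n$. Lemma 1(i) with $t=LK$ therefore gives, uniformly,
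$$|\nu(v(e^{-g}-1))|\le L(\sqrt{nK}\|g\|+K).$$
Hence $\ell_W$ satisfies (a), and on $U$
$$-L(K+n\|g\|^2)\le\ell_W(h)-\ell_W(h_o)\le LK-cn\|g\|^2.\tag{A.8}$$

*Step 2: (a) and (b) for $\ell_A$ and $\ell_E$.* We have $\ell_A=\ell_W-R/2$ and $\ell_E=\ell_A+Q/2$, where
$$Q(h)=\mathbf x^T\mathbf G_h\mathbf x,\qquad \mathbf G_h=\mathbf T(e^{-h})-\mathbf T(e^h)^{-1}\ge0 .$$
Let $h\in\Theta_K$ with $|g|_*\le2$. Its polynomial part is bounded, so has derivative $O(K)$. Hence $R(h)\le\mathcal E(h)\le LK$.

The matrices $\mathbf T(e^{\pm h})$ and $\mathbf T(e^{\pm h_o})$ are comparable up to constants. The neighbourhood of the pole is negligible here because $\mathbf T(e^{\pm h_o})\ge cn^{-1}\mathbf I$. It follows that $\mathbf T_o^{1/2}\mathbf G_h\mathbf T_o^{1/2}$ has norm at most $C\|W\|_{op}^2\le L$, and trace at most $C\,\mathrm{tr}\,\mathbf T(e^h)\mathbf G_h\le LK$. The net argument of Step 1 then gives $Q\le LK$ uniformly. The same bounds hold at $h_o$, and (b) follows from (A.8).

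For $h\in U$ and $|v|_*=1$, and complex $t$ with $|t|\le c$,
$$\big\|\mathbf T(e^h)^{-1/2}\mathbf T(e^{h+tv})\mathbf T(e^h)^{-1/2}-\mathbf I\big\|_{op}\le\tfrac12 .$$
So $R(h+tv)$ and $Q(h+tv)$ are holomorphic in this disc and bounded there by $n^C$. For real $t$ they are bounded by $LK$. Their Taylor polynomials of degree $C\log n$ approximate them to within $1$ on $|t|\le c/2$. Bernstein's inequality for the derivative of a polynomial on $[-c/2,c/2]$ gives $|\partial_vR|+|\partial_vQ|\le LK$. This proves (a).

*Step 3: (c) for $\ell_A$ and $\ell_E$.* By (A.4) it is enough to treat $\ell_E$. Applying $R\ge0$ to the denominator below,
$$\mathbb E\,e^{\ell_E(h)/2}=\frac{\{\det\mathbf T(e^h)\det\mathbf T_o\}^{1/4}}{\det\mathbf T(\frac12e^h+\frac12e^{h_o})^{1/2}}\le\exp\Big\{-\frac n2\int\log\cosh\frac g2+\frac{R(h)+R(h_o)}4\Big\}.$$
There is a set of $e^{LK}$ points of $\Theta_K$ which contains, for every $h$ with $\|g\|\le\sqrt n$, a point $h'\ge h$ with $\|h'-h\|\le1/n$. To obtain it, round $d$ upwards, round the $\xi_j$, and then raise $\xi_0$ slightly. The quadratic form in $\ell_E$ decreases with $h$, so $\ell_E(h)\le\ell_E(h')+R(h')/2+1$. Markov's inequality on this finite set and (A.7) give, uniformly,
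$$\ell_E(h)\le-n\textstyle\int\log\cosh(g/2)+CK\|g\|^2+LK .$$
Now use $\log\cosh(y/2)\ge cy^2/(1+|y|)$ and (A.2). For $\|g\|\le\sqrt n/L_1$ with $L_1$ large, the term $CK\|g\|^2$ is absorbed, because $K^{3/2}\le\sqrt n$. The remaining set has prior mass at most $e^{-n/L}$, since $\sum\tau_j^2<\infty$. Markov's inequality and (A.4) complete (c).

*Step 4: the function $\ell_G$.* By (A.2) and (A.8), $\ell_W$ is below $\ell_W(h^K)-1$ on the sphere $\|g\|^2=L_2K/n$, for $L_2$ large. By concavity, $\hat h$ lies inside this sphere. On $U$, second derivatives of $\ell_W$ in directions with $|v|_*=1$ are $O(Ln)$. Near-maximality then gives $|\partial_v\ell_W(\hat h)|\le L|v|_*$. By Step 1,
$$n\langle v,\hat h-h_o\rangle=\nu(v)+O(LK|v|_*).$$
This gives (a) for $\ell_G$. Properties (b) and (c) follow from the triangle inequality and $\ell_G\le0$. ∎

### A.4. Proof of Proposition 1

This subsection uses $\ell$ only through Lemma 2, so it also applies to $\ell_G$. Put
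$$n_\gamma=\gamma n,\qquad r^2=\frac k{n_\gamma}+\frac Kn+k^{-2\beta},\qquad \omega=\Big(\frac k{n_\gamma}\Big)^{1/2}+k^{-\beta}.$$
Then $\omega\le2r$. If $k^3\le n_\gamma$, we also have $kr^2\le2\omega$ and $\sqrt k\,r\le3k^{-1/2}$.

**Lemma 3.** *Fix $\varepsilon>0$. W.h.p., for all $\gamma\in(0,1]$ and $n^\varepsilon\le k\le K$, we have $\log Z_\gamma(k)\ge-Ln_\gamma r^2$. If also $k^3\le n_\gamma$, then*
$$\pi_\gamma\big(\|g\|\le Lr,\ |g|_*\le L\omega\ \big|\ k\big)\ge1-1/n .$$

*Proof.* The box $|d-d_o|\le1/n$, $|\xi_j-\xi_{o,j}|\le\tau_j/n$ has $p_k$-mass at least $e^{-Lk}$, because $|\xi_{o,j}|\le L\tau_j$. On this box $\gamma\ell\ge-Ln_\gamma r^2$, by (b). This proves the first claim.

Let $k^3\le n_\gamma$. By (c) and $e^{\gamma\ell}\le1+e^\ell$, the set $\{\|g\|>L_0r\}$ has conditional mass at most $2e^{-k}$, for a large enough power $L_0$ of $\log n$. By (A.2), the ball $\{\|g\|\le2L_0r\}$ of $\Theta_k$ lies in $U$.

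Let $\psi$ be a nonzero linear functional on $\mathcal H_k$ with $|\psi(\cdot)|\le|\cdot|_*$. Let $v$ represent $\psi$ in the inner product
$$\tfrac12n_\gamma\langle v,v'\rangle+\textstyle\sum_{j\le k}v_jv_j'/\tau_j^2,$$
where $v_j$ is the coordinate of $v$ along $e_j$ in the basis $u,e_0,\dots,e_k$. Put $\varsigma^2=\psi(v)$. Then $\|v\|\le\varsigma(2/n_\gamma)^{1/2}$, and (A.1) gives $\varsigma^2\le|v|_*\le L\varsigma(k/n_\gamma)^{1/2}$. Thus
$$\varsigma\le L(k/n_\gamma)^{1/2},\qquad |v|_*\le Lk/n_\gamma .$$

By (a), on the ball the derivative of the log-density of $\pi_\gamma(\cdot\mid k)$ along $v$ is $-\psi(h-h^k)+S+O(Lkr^2)$, where
$$S=\frac\gamma2\nu(v)+\frac{n_\gamma}2\langle v,h_o-h^k\rangle-\sum_{j\le k}\frac{v_j\xi_{o,j}}{\tau_j^2}.$$
The vector $v$ is deterministic. The first term of $S$ is $O(L\varsigma)$ by Lemma 1(i). The other two are centred Gaussian, with standard deviations at most $C\varsigma\sqrt{n_\gamma}\sigma_k$ and $C\varsigma$. Hence $|S|\le L\omega$ outside an event of probability $Ce^{-\log^2n}$. This bound therefore holds simultaneously for all $k$, for polynomially many $\psi$, and for $\gamma$ on a grid of mesh $n^{-C}$. It extends to all admissible $\gamma$, since $S$ is Lipschitz in $\gamma$ with a polynomial constant.

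The derivative is thus $-\psi(h-h^k)+O(L\omega)$. Consider the set where $\|g\|\le L_0r$ and $\psi(h-h^k)\ge L'\omega$, with $L'$ large. Translate it by $-v\log n/\varsigma$. The translation has norm at most $r$ and changes $\psi$ by $\varsigma\log n\le L\omega$. It therefore stays in the ball, and increases the log-density by at least $\log^2n$. So the set has mass at most $e^{-\log^2n}$.

Apply this to the functionals $\delta u+s\mapsto\pm\delta\log n$ and $\delta u+s\mapsto\pm s(2\pi i/n)$, $1\le i\le n$. A polynomial of degree at most $K$ is bounded by twice its maximum modulus on these points. We obtain $|h-h^k|_*\le L\omega$ with the required probability, and (A.2) concludes. ∎

We now prove Proposition 1. Let $G'\subset\Theta_{k-1}$ be defined by $\|g\|\le Lr$ and $|d-d_o|\le L\omega$. Let $G=\{h'+\xi e_k:h'\in G',|\xi|\le Lr\}$. On $\Theta_k$,
$$2\langle e_k,g\rangle=\xi_k-\xi_{o,k}+2(d-d_o)/k .$$
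By this identity and Lemma 3, for $L$ large, $G'$ and $G$ carry a fraction $1-O(1/n)$ of $Z_\gamma(k-1)$ and $Z_\gamma(k)$ respectively.

Put $t=\frac12\sqrt{n_\gamma}\,\xi$ and $Y=\sqrt\gamma X_k$. Apply (a) with $v=e_k$, and Lemma 1(ii). On $G$,
$$\partial_t(\gamma\ell)=Y-t+O\big(LK^{-1/2}+L\sqrt{n_\gamma}(\omega/k+r^2)\big).$$
Since $r^2\le2\omega/k$, the error is at most $\eta=Lk^{-1/2}(1+\sqrt{\gamma b_k})$. Hence, on $G$,
$$\big|\gamma\ell(h'+\xi e_k)-\gamma\ell(h')-Yt+t^2/2\big|\le\eta|t|.\tag{A.9}$$

Under the prior, $t\sim N(0,a_k)$. W.h.p. $|Y|\le L(1+\gamma b_k)^{1/2}$ for all $k$ and $\gamma$. The range of $t$ in $G$ extends beyond $\pm\{k(1+\gamma b_k)\}^{1/2}$, so its truncation is negligible. Up to a factor $1+O(1/n)$, the ratio $Z_\gamma(k)/Z_\gamma(k-1)$ therefore lies between the two values
$$(1+a_k)^{-1/2}e^{\varrho_kY^2/2}\,\mathbb E\,e^{\pm\eta|t'|},\qquad t'\sim N(\varrho_kY,\varrho_k).$$
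The logarithm of the expectation is $O(\eta(1+|Y|)+\eta^2)$, which gives (2.1). ∎

### A.5. Proofs of Theorems 1 and 2

Take $\gamma=1$, and fix $\varepsilon<1/(6\beta+3)$. Put $\Delta_k=\log\{\pi(k)/\pi(k-1)\}$ and $\chi_k=X_k/\sqrt{1+b_k}$. For $n^\varepsilon\le k\le K$,
$$\Delta_k=\mu(k)+\tfrac12\varrho_k(1+b_k)(\chi_k^2-1)+O\big(Lk^{-1/2}(1+b_k)\big).\tag{A.10}$$

Let $k^\circ=(n/4\Lambda_n)^{1/(2\beta+1)}$. On $[k^\circ/10,k^\circ\log n]$ we have $a_k\ge n^c$, and
$$\mu(k)=\tfrac12(b_k-\Lambda_n)+O(\log\log n),\qquad \mu'(k)=-\frac{(2\beta+1)b_k}{2k}+O(1/k).\tag{A.11}$$
Above this range, $\mu\le\log q+b_k/2\le-c$. Below it, $b_k$ grows as a power of $k^\circ/k$, while $\log a_k$ grows only logarithmically. This proves the assertions about $k_n$ in Section 2.3. It also gives
$$\mu(k)\ge cb_k\quad(k\le3k_n/4),\qquad \mu(k)\le-c\quad(k\ge3k_n/2).$$

**Lemma 4.** *For $\ell=\ell_E,\ell_A,\ell_G$, w.h.p. the posterior gives mass at least $1-e^{-ck_n}$ to $\{k_n/2<k<2k_n\}$.*

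*Proof.* Let $k\ge n^\varepsilon$ lie outside this interval, and sum (A.10) between $k$ and $k_n$. The drift contributes at most $-ck(1+b_k)$ to $\log\{\pi(k)/\pi(\lfloor k_n\rfloor)\}$. By Bernstein's inequality, the other terms contribute $O(L\sqrt k(1+b_k))$, uniformly in $k$. Finally $k(1+b_k)\ge k_n$.

For $k<n^\varepsilon$, (A.3) and Lemma 2(c) give $Z_1(k)\le\exp(-n^{2/3}/L)$. Lemma 3 gives $Z_1\ge e^{-LK}$. ∎

*Proof of Theorem 1.* Let $w=\lfloor k_n^{2/3}\rfloor$, and sum (A.10) over $tw$ indices starting from $k_n$. By (A.11), the drift contributes $-(2\beta+1)t^2s_n/4+o(s_n)$. The centred terms have variance $\{1+o(1)\}\Lambda_n^2/2$, so Donsker's theorem gives the term $B/\sqrt2$. The errors add up to $O(Lk_n^{1/6})=o(s_n)$. Thus $V_n\Rightarrow V$.

To obtain the limit of $H_n$ we must exclude deep valleys far from $k_n$. A *rise* of $\log\pi$ is a difference $\log\pi(k')-\log\pi(k)$ with $k<k'$, and a *fall* is its negative. We treat three regions.

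*Orders above $2k_n$.* The drift is at most $-c$, the errors are $o(1)$, and the centred terms are sub-exponential with scale $O(\log n)$. Chernoff's bound and a union over intervals show that w.h.p. all rises are at most $L$.

*Orders below $k_n/2$.* We first show that w.h.p. $\Delta_k\ge-C\log n$ for all $1\le k\le K$. For $h\in\Theta_{k-1}$ and $|\xi|\le1/n$, the function $h'=h+1/n+\xi e_k$ satisfies $h\le h'\le h+2/n$. So $\ell(h')\ge\ell(h)-1$. The event $|\xi_k|\le1/n$ has prior probability at least $c/n$. The shift of $\xi_0$ changes its prior density by a bounded factor when $|\xi_0|\le n$.

It remains to discard the set $|\xi_0|>n$. By (A.4), it contributes at most $e^{-cn^2}$ to $Z_1(k-1)$. On the other hand, the set $\|\sum\xi_je_j\|_\infty\le1$ contributes at least $e^{-Ln}$, because $\mathbf x^T\mathbf x\le Ln$. The bound on $\Delta_k$ follows. In particular, falls below $n^\varepsilon$ are $o(s_n)$.

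For $n^\varepsilon\le k\le k_n/2$, we have $\frac12\log(1+a_k)-\log q\le b_k/8$. Hence, for any $C'$,
$$\frac{\Delta_k}{\log n}\ge\min\Big\{C',\ \max\Big(-C,\ \frac{b_k}{3\log n}\big(\chi_k^2-\tfrac12\big)\Big)\Big\}.$$
The variables on the right are independent and bounded. Since $b_k\ge c\log n$, their means are bounded below by a positive constant when $C'$ is large. By Hoeffding's inequality, w.h.p. all falls in this range are at most $L$.

*Intermediate orders.* Fix an integer $A$ and a small $\epsilon>0$. For $A\le i\le k_n/w$, split $[k_n+iw,k_n+(i+1)w]$ into $i$ nearly equal pieces. By (A.11), the drift is negative, dominates the error term, and sums to at most $-cs_n$ on each piece. By Bernstein's maximal inequality, the centred partial sums oscillate by more than $\epsilon s_n$ on a given piece with probability at most $Ce^{-c\epsilon^2i}$.

If this happens on no piece, each complete piece has a negative total increment. All rises on $[k_n+Aw,2k_n]$ are then at most $2\epsilon s_n$. Falls on $[k_n/2,k_n-Aw]$ are bounded in the same way. The exceptional probability is at most $C\sum_{i\ge A}ie^{-c\epsilon^2i}$, which tends to zero as $A\to\infty$.

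Let $H_n^A$ be the depth of $\log\pi$ on $|k-k_n|\le Aw$. A valley with bottom to the left of this window has depth at most a fall there. One with bottom to the right has depth at most a rise. If the bottom is inside, moving the two peaks to the window loses at most such a fall or rise. Outside the exceptional events, therefore,
$$0\le H_n-H_n^A\le3\epsilon s_n.\tag{A.12}$$
For fixed $A$, $H_n^A/s_n\Rightarrow H(V|_{[-A,A]})$. Together with (A.12), this gives tightness of $H_n/s_n$, finiteness of $H(V)$, and $H_n/s_n\Rightarrow H(V)$. Finally $H(V)>0$, since $V$ is monotone on no interval. ∎

*Proof of Theorem 2.* Relating a spectral gap to a barrier height is a classical idea (Holley and Stroock, 1988). Let $j_1<j<j_2$ attain $H_n^A$; if $H_n^A=0$ the lower bound is trivial. For a local reversible kernel, the test function $1_{k\le j}$ bounds the spectral gap by
$$\frac{\pi(j-J_n<k\le j)}{\pi(k\le j)\,\pi(k>j)}\le\frac{2J_n\max_{|k-j|\le J_n}\pi(k)}{\pi(j_1)\wedge\pi(j_2)}=\exp\{-H_n^A+o_P(s_n)\}.$$
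The last step uses $J_n=o(w)$ and the asymptotic equicontinuity of $V_n$. With (A.12), this proves the lower bound.

For the upper bound, propose $k'=k\pm1$ with equal probabilities and accept with probability $1\wedge\pi(k')/\pi(k)$. Then redraw $h$ from its conditional posterior. This kernel is local and reversible, and its nonzero spectrum is that of the chain on $k$. The flow through the edge $(j,j+1)$ is $\frac12\{\pi(j)\wedge\pi(j+1)\}$. For $j_1\le j<j_2$,
$$\pi(j_1)\pi(j_2)\le e^{H_n}\{\pi(j)\wedge\pi(j+1)\}.$$
Cauchy–Schwarz along the path from $j_1$ to $j_2$ bounds the variance of any function by $2(K+1)^3e^{H_n}$ times its Dirichlet form. ∎

### A.6. Proof of Theorem 3

By (A.4), w.h.p. $Z_\gamma(k)\le1+Z_1(k)\le n$ for all $k$ and $\gamma$. Lemma 3 then gives, for $n^\varepsilon\le j\le K$ and any $j'$,
$$\pi_\gamma(k\ge j')\le q^{j'}\exp\{L(j+\gamma K+\gamma nj^{-2\beta})\}.\tag{A.13}$$
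Put $\gamma_-=(k_n/K)^2$, and let $\gamma_+$ be a small constant. We treat three ranges of $\gamma$.

*The range $\gamma\le\gamma_-$.* Take $j=\lceil(\gamma_-n)^{1/(2\beta+1)}\rceil$ in (A.13). The exponent is $o(k_n)$, so $\pi_\gamma(k\ge k_n/4)\le e^{-ck_n}$.

*The range $\gamma_-\le\gamma\le\gamma_+$.* Now $k_n^3\le\gamma n$, so (2.1) applies on $[k_n/8,k_n/2]$. W.h.p., for every $k\in[k_n/4,k_n/2]$, the average of $X_i^2$ over $k_n/8<i\le k$ is at most $C\Lambda_n$. The average increment of $\log\pi_\gamma$ over these indices is then at most
$$\log q+o(1)+C\gamma\Lambda_n-\tfrac12\log(1+\gamma n^c).$$
By concavity, $\log(1+\gamma n^c)\ge(\gamma/\gamma_+)\log(1+\gamma_+n^c)$. For $\gamma_+$ small, the last two terms therefore have a negative sum. Hence $\pi_\gamma(k)\le e^{-ck_n}$ on $[k_n/4,k_n/2]$.

*The range $\gamma\ge\gamma_+$.* For $[j-w,j+w]\subset[k_n/4,k_n/2]$, put
$$D_j=\sum_{i=1}^w\big(X_{j+i}^2-X_{j-w+i}^2\big).$$
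The penalty $\log(1+a_k)$ decreases in $k$. The factor $\varrho_k$ varies by $O(n^{-c}w/k_n)$ on this window. So (2.1) gives, uniformly in $\gamma$ and $j$,
$$-2\log\pi_\gamma(j)\ge\log\frac{\pi_\gamma(j-w)\pi_\gamma(j+w)}{\pi_\gamma(j)^2}\ge\frac{\gamma\varrho_j}2D_j-o(s_n).$$

Uniformly in $j$, the variable $D_j/s_n$ is asymptotically normal, with bounded mean and with variance bounded away from $0$ and $\infty$. By Kolmogorov's inequality, $\max_{|j'-j|\le J_n}|D_{j'}-D_j|=o_P(s_n)$. For any fixed $A'$, the event
$$\min_{|j'-j|\le J_n}D_{j'}\ge A's_n$$
therefore has probability bounded below. There are of order $k_n^{1/3}$ centres $j$ spaced $4w$ apart, and the corresponding events are independent. W.h.p. one of them occurs. Take $A'=10A/\gamma_+$ and $\mathcal B=[j-J_n,j+J_n]$. This proves the first bound in (3.1). The other two follow from the geometric prior and Lemma 4.

For the SMC sampler we use the unbiasedness of unnormalised particle measures (Del Moral, 2004, Proposition 7.4.1). After any move of iteration $t$, and for any set $E$,
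$$\mathbb E\big[\hat Z_t\cdot\#\{\text{particles in }E\}\ \big|\ \mathbf x\big]=NZ_{\gamma_t}\pi_{\gamma_t}(E).$$
So the probability that $\hat Z_t\ge\delta_n^{1/2}Z_{\gamma_t}$ and some particle is in $E$ is at most $N\pi_{\gamma_t}(E)\delta_n^{-1/2}$. Since the moves are local, either some initial particle has $k\ge\min\mathcal B$, or some particle visits $\mathcal B$, or the final particles have $k\le\max\mathcal B$. A union bound over these $MT+2$ occasions concludes. ∎

### A.7. Proof of Theorem 4

Call $k$ *silent* at temperature $\gamma$ if $\gamma X_k^2\le\log(1/q)$. Suppose that $k$ is silent, that Proposition 1 applies, and that its remainder is $o(1)$. By (A.9), on $G$, deleting $\xi_k$ lowers $\gamma\ell$ by at most $(|Y|+\eta)^2/2\le\log(1/q)$. The deletion is then accepted. Under Algorithm 1 the order is a Markov chain, reversible for $\pi_\gamma(k)$. Hence its transition probabilities satisfy
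$$P(k,k-1)=\tfrac12-o(1),\qquad P(k-1,k)\le\frac{\pi_\gamma(k)}{\pi_\gamma(k-1)}\le Ca_k^{-1/2}.\tag{A.14}$$

*Construction of traps.* Choose $\rho,\rho'$ with
$$\max(3,2\alpha+1)<\rho<\rho'<2\beta+1,\qquad \tfrac12m\kappa(\rho-2\alpha-1)>2A .$$
Put $l_i=n^{\kappa(\rho/\rho')^i}$. Phase $0$ consists of the iterations with $n\gamma_t\ge l_0^\rho$. For $i\ge1$, phase $i$ consists of those with $l_i^\rho\le n\gamma_t<l_i^{\rho'}=l_{i-1}^\rho$. Let $I$ be the first index with $l_I^\rho\le n^\varepsilon$; it does not depend on $n$. The sampler passes through phases $I,I-1,\dots,0$ in this order, possibly omitting some. The initial orders are below $l_I/2$, because $l_I\ge\min(n^\kappa,n^{\varepsilon/\rho'})$.

For each $i$ we find $m_i$ consecutive indices in $(l_i/2,l_i]$ which are silent throughout phase $i$. Proposition 1 applies to these indices because $\rho>3$.

In phase $0$ take $m_0=m$. A given block of $m$ indices is silent at $\gamma=1$, and so at all temperatures, with probability at least $cn^{-m\{1-(2\beta+1)\kappa\}/2}$. There are $cn^\kappa$ disjoint blocks. Since $\kappa>\kappa_m$, w.h.p. one of them is silent. Also $b_k\le k^{2/m}n^{-c}$ and $m\ge4$, so the remainder in (2.1) is $o(1)$.

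In phase $i\ge1$ we have $\gamma(1+b_k)\le n^{-c}$ on $(l_i/2,l_i]$. Every index there is silent, the remainder is $o(1)$, and we may take $m_i$ to be any constant.

On the block of phase $i$, (A.14) bounds the birth probabilities by $p_i=Cl_i^{-(\rho-2\alpha-1)/2}$. Taking $m_1,\dots,m_I$ large, we have $(16p_i)^{m_i}=o(n^{-2A})$ for every $i$.

*The traps are not crossed.* Fix a phase $i$, with block $j+1,\dots,j+m_i$. Put $\delta=(16p_i)^{m_i}$, and define
$$\phi(k)=0\quad(k\le j),\qquad \phi(j+l)=(16p_i)^{m_i-l}\quad(1\le l\le m_i).$$
From an interior state of the block, a birth contributes at most $\phi/16$ to $P\phi$. Staying contributes at most $\{\frac12+o(1)\}\phi$, and a death contributes $o(\phi)$. From $j$ we have $P\phi\le\delta$. Thus, at every temperature of the phase,
$$P\phi\le\tfrac23\phi+\delta\qquad\text{on }\{k<j+m_i\}.$$

Call a *hit* the arrival of a particle at the top of the block of the current phase. Let $\Phi_t$ be the expectation of the largest value of $\phi$ among the particles after iteration $t$, restricted to the event that $t$ is in phase $i$ and no hit has occurred. Selecting ancestors cannot increase this largest value. In the absence of earlier hits, it is zero on entry to the phase. Bounding the maximum after the sweeps by a sum,
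$$\Phi_t\le N(2/3)^M\Phi_{t-1}+3N\delta\le\tfrac23\Phi_{t-1}+3N\delta .$$
So $\Phi_t\le9N\delta$. A hit has $\phi=1$. The probability that the first hit occurs in phase $i$ is therefore at most
$$\sum_{t\le T}N\sum_{l=1}^M\big\{(2/3)^l\Phi_{t-1}+3\delta\big\}\le21n^{2A}\delta=o(1).$$

There are finitely many phases, so w.h.p. no hit occurs. All particles then lie in $\mathcal H_{\lfloor n^\kappa\rfloor}$, and (A.3) gives the lower bound on $\|\bar h-h_o\|$. The contraction rate of $\pi$ follows from Lemmas 3 and 4, since $\|g\|\le C|g|_*$. The assertion about initial draws follows from (A.13) with $j=\lceil n^{\varepsilon/(2\beta+1)}\rceil$. ∎

### A.8. Proof of Theorem 5

By Lemmas 3 and 4, both $\pi$ and $\hat\pi$ give mass $1-O(1/n)$ to the event that $h$ lies in
$$\mathcal C=\big\{h\in\Theta_K:\ \|g\|^2\le LK/n,\ \ |g|_*\le L(k_n/n)^{1/2}\big\}.$$
This is a convex subset of $U$. By Lemma 2(a), $|\partial_v(\ell-\ell_G)|\le LK|v|_*$ on $\mathcal C$. The oscillation of $\ell-\ell_G$ on $\mathcal C$ is therefore at most $LK(k_n/n)^{1/2}\le L(k_n/K)^{1/2}$. The two posteriors have the same prior, and the bound follows. ∎

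## References

Arbel, J., Gayraud, G. and Rousseau, J. (2013). Bayesian optimal adaptive estimation using a sieve prior. *Scand. J. Statist.* 40.

Bandeira, A. S., Maillard, A., Nickl, R. and Wang, S. (2023). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Phil. Trans. R. Soc. A* 381.

Bhatnagar, N. and Randall, D. (2004). Torpid mixing of simulated tempering on the Potts model. *Proc. SODA*.

Böttcher, A. and Silbermann, B. (1999). *Introduction to Large Truncated Toeplitz Matrices*. Springer.

Chopin, N., Rousseau, J. and Liseo, B. (2013). Computational aspects of Bayesian spectral density estimation. *J. Comput. Graph. Statist.* 22. arXiv:1211.4483.

Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

Del Moral, P., Doucet, A. and Jasra, A. (2006). Sequential Monte Carlo samplers. *J. R. Statist. Soc. B* 68.

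Green, P. J. (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika* 82.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* 81.

Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. *Comm. Math. Phys.* 115.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18.

Kim, J. and Ročková, V. (2023). On mixing rates for Bayesian CART. arXiv preprint.

Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* 25.

Qin, Q. (2023). Geometric ergodicity of trans-dimensional Markov chain Monte Carlo algorithms. arXiv:2308.00139.

Rousseau, J., Chopin, N. and Liseo, B. (2012). Bayesian nonparametric estimation of the spectral density of a long or intermediate memory Gaussian process. *Ann. Statist.* 40.

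Shen, W. and Ghosal, S. (2015). Adaptive Bayesian procedures using random series priors. *Scand. J. Statist.* 42.

Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society.

Sinai, Ya. G. (1982). The limiting behavior of a one-dimensional random walk in a random medium. *Theory Probab. Appl.* 27.

Woodard, D. B., Schmidler, S. C. and Huber, M. (2009). Sufficient conditions for torpid mixing of parallel and simulated tempering. *Electron. J. Probab.* 14.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* 44.
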